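# The Optimal Accuracy of Serial-Link Cable Models for Quadrotors Transporting a Rigid Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a chain of $N$ links can represent a heavy cable when the link masses and lengths are chosen optimally. Two or more quadrotors share the weight of a rigid body equally through identical uniform cables, which are not all attached on one vertical line. Every cable is modeled by the same chain, and the dynamics is linearized at hover. On any fixed frequency band without resonances, the least error in the response from thrusts to positions is shown to be $N^{-\Theta(\log\log N)}$. Thus every algebraic order can be exceeded, but exponential convergence is impossible. Matching $p$ Taylor coefficients of the transfer matrix of the cable takes $e^{\Theta(p)}$ links. If one chain must serve an interval of payload masses, the least error is $N^{-2+o(1)}$.

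## I. INTRODUCTION

A team of quadrotors can position and orient a load through cables. A cable with mass has infinitely many modes, so controllers are usually designed on a finite model. Goodarzi and Lee [1], [2] replace each cable by rigid links with point masses at the joints, and they obtain their gains from the linearization at hover. Such models are differentially flat [3], and related lumped models have been fitted to experiments [4].

The model of [1] admits arbitrary link masses and lengths, although its examples use equal ones. This raises a question that does not appear to have been studied. How close can $N$ links come to the continuous heavy cable [5] when these parameters are chosen as well as possible?

Convergence of chains to inextensible strings is studied in [6]. In the linear problem, equal links give first-order accuracy and trapezoidal lumping gives second-order accuracy. Beyond this, two lines of work suggest opposite answers.

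For a string driven and observed at one end, the spectrally matched grids of Druskin, Knizhnerman and Moskow converge exponentially [7], [8]. However, cables joined by a rigid body interact through both ends. The multiport extension of those grids [9] produces block-tridiagonal networks, which are not serial chains. On the other hand, the transfer matrix of a chain is a splitting product with positive coefficients. For general operators, such products cannot exceed order two, as shown by Sheng and Suzuki [10], [11].

The first contribution of this paper is that neither expectation holds for a hanging cable. Under the assumptions of the abstract, which are made precise in Section II, the least error $E_N$ satisfies

$$N^{-C\log\log N}\le E_N\le N^{-c\log\log N}\tag{1}$$

for all large $N$, with constants $c,C>0$. The upper bound is attained with equal masses and nearly equal lengths. It exploits the variation of the tension caused by the weight of the cable. The lower bound covers all positive masses and lengths with the correct totals. The best values of $c$ and $C$ are not determined.

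The second contribution is that this gain requires a known load. If the payload mass ranges over an interval, the optimal exponent is two.

The proofs use Krein's description of a string by a measure [12]. The lower bound rests on two sum rules of the kind used by Fano [13] and by Zakharov and Faddeev [14]. Here they are taken in a quadrant with a disc removed, and they hold up to an exponentially small remainder. This remainder produces the unusual rate in (1).

Section II formulates the problem. Sections III and IV give the construction and the limits of accuracy, and Section V evaluates an example. All proofs are in the Appendix.

## II. PROBLEM FORMULATION

Consider $n\ge2$ quadrotors with masses $m_i$, carrying a rigid body with mass $m_0$ and inertia $J_0$. As in [1], $e_3$ points downward, $\rho_i$ locates the $i$-th attachment point relative to the mass center, and $\hat xy=x\times y$. Let $\Pi=[e_1,e_2]$ and $r_i=\Pi^T\rho_i$. We assume

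$$\sum_{i=1}^n r_i=0,\qquad r_1\ne r_2.\tag{2}$$

By the first condition, there is a level hover in which each cable is vertical and supports the share $a=m_0/n$ of the payload.

Each cable is inextensible, with length $L$ and mass $M>0$. Put $\mu=M/L$. Let $s\in[0,L]$ be the arclength measured upward from the payload, and let $m(s)$ be the cable mass on $[0,s]$. The *uniform cable* has $m(s)=\mu s$, and its quantities carry the subscript $\infty$.

An *$N$-link chain* has lengths $l_j>0$ with sum $L$, and point masses $\bar m_j>0$ with sum $M$. Each mass lies at the lower end of its link, as in [1]. We number the links upward, so that $m(s)=\bar m_1+\dots+\bar m_j$ on link $j$. The same chain is used for all cables.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend on the physical data and the frequency band, but not on $N$, on $p$, or on the chain.

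### A. Linearized Dynamics

At hover the tension is $g(a+m(s))$. In a small oscillation with frequency $\omega$, the horizontal displacement $w$ and the horizontal force $F$ exerted on the lower part of the cable satisfy

$$dw=\frac{F\,ds}{g(a+m(s))},\qquad dF=-\omega^2w\,dm.\tag{3}$$

In each horizontal direction, the top values are related to the bottom values by $(w^{\rm t},F^{\rm t})^T=T(\omega)(w^{\rm b},F^{\rm b})^T$. The $2\times2$ *transfer matrix* $T$ is entire in $\omega^2$ and has determinant one.

Let $\sigma_i=\Pi F_i^{\rm b}+V_ie_3$ be the variation of the force exerted by cable $i$ on the payload. To first order, that cable and its quadrotor have a common vertical displacement $v_i$. Let $\delta x_0,\eta_0$ be the variations of the payload position and attitude, and let $\delta x_i,\delta u_i$ be those of the quadrotor positions and thrust vectors. Then

$$-\omega^2m_0\,\delta x_0=\sum_i\sigma_i,\qquad \Big(ga\sum_i\hat\rho_i\hat e_3-\omega^2J_0\Big)\eta_0=\sum_i\rho_i\times\sigma_i,\tag{4}$$

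$$\Pi w_i^{\rm b}+v_ie_3=\delta x_0+\eta_0\times\rho_i,\qquad \delta x_i=\Pi w_i^{\rm t}+v_ie_3,\tag{5}$$

$$\delta u_i=\Pi(F_i^{\rm t}-\omega^2m_iw_i^{\rm t})+\big(V_i-\omega^2(m_i+M)v_i\big)e_3.\tag{6}$$

For a chain, this is the Newton–Euler form of the linearization of the simplified model in [1].

### B. Approximation Problem

Given the inputs, (4)–(6) reduce to a square linear system for $(\delta x_0,\eta_0,\sigma_1,\dots,\sigma_n)$, whose matrix is affine in $T$. A frequency at which it is singular is a *resonance*. At other frequencies the system defines the response

$$H(\omega):(\delta u_1,\dots,\delta u_n)\mapsto(\delta x_0,\eta_0,\delta x_1,\dots,\delta x_n).$$

Fix a band $\mathcal B=[\omega_1,\omega_2]$, with $0<\omega_1<\omega_2$, that contains no resonance of the system with uniform cables. The *error* of a chain is

$$\varepsilon=\max_{\omega\in\mathcal B}\|H(\omega)-H_\infty(\omega)\|,$$

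with $\varepsilon=\infty$ if the link model has a resonance in $\mathcal B$. Let $E_N$ be the infimum of $\varepsilon$ over all $N$-link chains. We also say that a chain *matches $p$ moments* if $T-T_\infty=O(\omega^{2p})$ as $\omega\to0$.

**Proposition 1.** *Assume (2), and let $\varepsilon_T=\max_{\mathcal B}\|T-T_\infty\|$. Every chain satisfies $\varepsilon_T\le C\varepsilon$. Conversely, $\varepsilon\le C\varepsilon_T$ whenever $\varepsilon_T\le c$.*

*Proof:* See Appendix A.

This is where several cables are needed. One cable carrying a point mass always has $F^{\rm b}=-a\omega^2w^{\rm b}$, so it tests $T$ on a single vector. Cables attached to a common body can also pull against each other, which exposes the whole matrix.

### C. String Form

Introduce

$$z=1+\frac ma,\qquad \beta=1+\frac Ma,\qquad \lambda=k^2=\frac{a\omega^2}{\mu g}.$$

Let $\nu$ be the image of the measure $\mu\,ds/(a+m(s))$ under $s\mapsto z\in[1,\beta]$. For the uniform cable and for a chain, respectively,

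$$\nu_\infty=\frac{dz}z,\qquad \nu=\sum_{j=1}^N\nu_j\delta_{z_j},\quad \nu_j=\frac{\mu l_j}{az_j},\tag{7}$$

where $1=z_0<z_1<\dots<z_N=\beta$ and $z_j-z_{j-1}=\bar m_j/a$. The condition $\sum l_j=L$ becomes $\int z\,d\nu=\beta-1$. In particular, $\sum\nu_j\le\beta-1$.

With $F'=dF/dz=-a\omega^2w$, equation (3) reads

$$dF'=-\lambda F\,d\nu.\tag{8}$$

Here $F$ is continuous, and $F'(\beta)$ includes the jump caused by an atom at $\beta$. Let $\Psi(\lambda)$ be the matrix taking $(F,F')(1)$ to $(F,F')(\beta)$. Then

$$T=\begin{bmatrix}\Psi_{22}&-\Psi_{21}/(a\omega^2)\\-a\omega^2\Psi_{12}&\Psi_{11}\end{bmatrix}.\tag{9}$$

Hence $\|T-T_\infty\|$ and $\|\Psi-\Psi_\infty\|$ are comparable on $\mathcal B$.

## III. LINK DESIGN FOR A KNOWN PAYLOAD

We keep the masses equal and adjust only the lengths.

**Proposition 2.** *There is a constant $C$ such that, for every $p\ge1$ and $N\ge e^{Cp}$, some $N$-link chain with*

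$$\bar m_j=\frac MN,\qquad \Big|\frac{Nl_j}L-1\Big|\le\frac{e^{Cp}}N$$

*matches $p$ moments. In the setting of Section II, for all large $N$ there is therefore a chain with equal masses, lengths $(L/N)(1+O(N^{-1/2}))$, and error $\varepsilon\le N^{-c\log\log N}$.*

*Proof:* See Appendix B.

The first variation of $\Psi$ with respect to $\nu$ consists of integrals of three products of solutions of (8). Under constant tension, these products obey the relation $\cos^2kz+\lambda(k^{-1}\sin kz)^2=1$, so their Taylor coefficients cannot be assigned independently. For the hanging cable, the coefficients involve the independent functions $z^j$, $z^j\log z$ and $z^j\log^2z$. The first $p$ coefficients can then be assigned freely, at a cost that is exponential in $p$.

## IV. LIMITS OF ACCURACY

### A. Known Payload

No other choice of masses and lengths improves the order of growth in Proposition 2.

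**Proposition 3.** *There is a constant $K_0\ge1$ such that every $N$-link chain satisfies*

$$K\max_{|k|=K}\|\Psi(k^2)-\Psi_\infty(k^2)\|+e^{-4K}\ge\frac c{N^2}\quad\text{for all }K\ge K_0,\tag{10}$$

*where $k$ is complex. For large $p$, a chain that matches $p$ moments has at least $e^{cp}$ links. In the setting of Section II and for large $N$, every $N$-link chain has error $\varepsilon\ge N^{-C\log\log N}$.*

*Proof:* See Appendix C.

Propositions 2 and 3 together prove (1). They also show that the least number of links needed to match $p$ moments is $e^{\Theta(p)}$.

The mechanism behind (10) is the following. A chain has no true propagation delay, and it must imitate the delay of the cable by reflecting waves at frequencies up to order $N$. A second sum rule shows that this reflection causes a dispersion of order at least $N^{-2}$. If the chain is accurate for $|k|\le K$, the variation of the tension can offset only $O(e^{-4K})$ of that dispersion.

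### B. Uncertain Payload

Let $m_0$ range over a compact interval in $(0,\infty)$ of positive length, with all other data fixed. Suppose that $\mathcal B$ contains no resonance of the system with uniform cables for any of these masses. Let $\bar E_N$ be the infimum, over $N$-link chains, of the largest error over the interval.

**Proposition 4.** *Under these assumptions and (2), $N^{-2-o(1)}\le\bar E_N\le CN^{-2}$ as $N\to\infty$.*

*Proof:* See Appendix D.

The upper bound comes from trapezoidal lumping, which therefore has the optimal exponent when the load is uncertain.

## V. NUMERICAL EXAMPLE

The first example of [1] has $n=4$, $m_0=0.5$ kg, $L=0.75$ m and $M=0.05$ kg. Its attachment points satisfy (2), and $\beta=1.4$. The normalized static compliance $\mu gT_{12}(0)=\int d\nu$ takes the following values.

| Model | Compliance | Relative error |
|---|---|---|
| Uniform cable | $\log1.4=0.33647$ | – |
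| Five equal links, as in [1] | $0.32530$ | $3.3\%$ |
| Trapezoidal lumping with five masses | $0.33627$ | $0.06\%$ |

The last two rows illustrate the first-order and second-order rules. For this fixed payload, Proposition 2 shows that tuned lengths eventually outperform every rule of fixed order. That statement is asymptotic, and no advantage is claimed for five links.

## APPENDIX

### A. Proof for Proposition 1

*1) Basic estimates:* Let $\nu$ be any positive measure on $(1,\beta]$ with mass at most $2\beta$. Equation (8) is equivalent to

$$F(z)=F(1)+F'(1)(z-1)-\lambda\int_{(1,z)}(z-t)F(t)\,d\nu(t).$$

The $j$-th iterate of the integral contains $j$ nonnegative factors whose sum is at most $\beta$. Their product is at most $(\beta/j)^j\le\beta^j/j!$. The strictly ordered simplex has $\nu^{\otimes j}$-measure at most $(2\beta)^j/j!$. Summing the iterates, and then integrating (8), gives

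$$|F(z)|+|F'(z)|\le Ce^{C|k|}\big(|F(1)|+|F'(1)|\big),\qquad k\in\mathbb C.\tag{11}$$

In particular, $T$ and $T^{-1}$ are bounded on $\mathcal B$, uniformly over all chains.

Write $W(G,F)=GF'-G'F$. If $F$ solves (8) for $\nu$ and $G$ solves it for $\nu_\infty$, then

$$W(G,F)\Big|_1^\beta=-\lambda\int GF\,d(\nu-\nu_\infty).\tag{12}$$

*2) From $T$ to $H$:* The matrix of the system (4)–(6) and the output map are affine in $T$. At $T_\infty$, the system matrix has a bounded inverse on $\mathcal B$. Hence $\varepsilon\le C\varepsilon_T$ for small $\varepsilon_T$.

*3) From $H$ to $T$:* Assume $\varepsilon<\infty$. Put $r=\|r_1-r_2\|$ and $d=(r_1-r_2)/r$. By (2), $\sum\rho_i=n\bar\rho e_3$ for a scalar $\bar\rho$. Direct substitution shows that the following two motions satisfy (4).

* *Translation:* $\delta x_0=\Pi d$, $\eta_0=0$ and $F_i^{\rm b}=-a\omega^2d$ for all $i$. Here $V_1=-V_2=-m_0\omega^2\bar\rho/r$, and the other $V_i$ vanish.
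* *Internal force:* $\delta x_0=\eta_0=0$ and $\sigma_1=-\sigma_2=(\rho_1-\rho_2)/r$. The other $\sigma_i$ vanish.

For uniform cables, (5) and (6) give inputs that produce these motions and are bounded on $\mathcal B$. Apply the same inputs to the link model. The outputs change by $O(\varepsilon)$. By (4)–(6), so do $w_i^{\rm b}$, $w_i^{\rm t}$, $F_i^{\rm t}$ and $\sum_iF_i^{\rm b}$.

Let $S=T^{-1}T_\infty$ and take components along $d$. The bottom data of each chain equal $S$ times those of the uniform cable, up to $O(\varepsilon)$. Average this relation over the cables in the first motion, and use its first component for cable 1 in the second motion. We obtain

$$S\begin{bmatrix}1\\-a\omega^2\end{bmatrix}=\begin{bmatrix}1\\-a\omega^2\end{bmatrix}+O(\varepsilon),\qquad S_{12}=O(\varepsilon).$$

Thus $S_{11}=1+O(\varepsilon)$. Since $S$ is bounded and $\det S=1$, it follows that $S_{22}=1+O(\varepsilon)$, and then that $S_{21}=O(\varepsilon)$. Therefore $T_\infty-T=T(S-I)=O(\varepsilon)$. ∎

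### B. Proof for Proposition 2

*1) Solutions for the uniform cable:* Let $\mathsf h_j=1+\frac12+\dots+\frac1j$ and $\mathsf h_0=0$. The equation $zG''+\lambda G=0$ has the Frobenius solutions

$$\varphi=\sum_{j\ge0}\frac{(-\lambda)^jz^{j+1}}{j!\,(j+1)!},\qquad \psi=\chi-\lambda\varphi\log z,\qquad \chi=1-\sum_{j\ge1}\frac{(\mathsf h_j+\mathsf h_{j-1})(-\lambda z)^j}{(j-1)!\,j!}.$$

Both are entire in $\lambda$, and letting $z\to0$ shows that $W(\psi,\varphi)=1$. Write

$$\varphi^2=\sum_j\alpha_j\lambda^jz^{j+2},\qquad \varphi\chi=\sum_j\gamma_j\lambda^jz^{j+1},\qquad \chi^2=\sum_j\kappa_j\lambda^jz^j.$$

Then $\gamma_0=\kappa_0=1$ and

$$|\alpha_j|+|\gamma_j|+|\kappa_j|\le\frac{C^{j+1}}{(j!)^2},\qquad |\alpha_j|\ge\frac1{j!\,(j+1)!}.\tag{13}$$

The upper bound uses $\sum_i\binom ji^2\le4^j$. The lower bound holds because all terms contributing to $\alpha_j$ have the same sign.

*2) The linear problem:* Let $X=(X_1,X_2,X_3)$ be a triple of real polynomials in $\lambda$ of degree less than $p$, with coefficients $X_{i,j}$. Define

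$$\|X\|=\max_{i,j}p^{2j}|X_{i,j}|.$$

Let $[\,\cdot\,]_p$ denote the truncation of a power series to degrees less than $p$. By Cauchy's estimate, the norm of the truncation of an entire triple is at most the maximum modulus of its entries on $|\lambda|=p^2$.

We construct a real function $f=f_X$, linear in $X$, such that

$$\Big[\int(\varphi^2,\varphi\psi,\psi^2)f\,d\nu_\infty\Big]_p=X,\qquad \|f\|_\infty\le e^{Cp}\|X\|.\tag{14}$$

Put $Y_{j,r}=\int z^j(\log z)^rf\,d\nu_\infty$. The equality in (14) says that, for $0\le j<p$,

$$\begin{aligned}
\alpha_jY_{j+2,0}&=X_{1,j},\\
\gamma_jY_{j+1,0}-\alpha_{j-1}Y_{j+1,1}&=X_{2,j},\\
\kappa_jY_{j,0}-2\gamma_{j-1}Y_{j,1}+\alpha_{j-2}Y_{j,2}&=X_{3,j},
\end{aligned}$$

where coefficients with negative indices are zero.

This system is triangular. First, $Y_{0,0}=X_{3,0}$ and $Y_{1,0}=X_{2,0}$, and the third equation with $j=1$ gives $Y_{1,1}$. The remaining equations determine, in turn, $Y_{j,0}$ for $2\le j\le p+1$, then $Y_{j,1}$ for $2\le j\le p$, and then $Y_{j,2}$ for $2\le j<p$.

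Multiply each equation by $(j!)^2$. The right-hand sides are then at most $\|X\|$ in modulus. By (13), the coefficients are at most $e^{Cp}$ and the pivots are at least $1/p$ in modulus. Each unknown is found in at most three steps, so $|Y_{j,r}|\le e^{Cp}\|X\|$. Put $q=p+2$, and assign the value zero to all other $Y_{j,r}$ with $0\le j<q$ and $0\le r\le2$.

It remains to realize these moments. Set $x=\log z$ and $h=\log\beta/(3q)$. Let $f$ take the constant value $f_i$ on $ih\le x<(i+1)h$, for $0\le i<3q$. Then

$$\int z^\zeta f\,d\nu_\infty=\Big(\int_0^he^{\zeta x}dx\Big)P(e^{h\zeta}),\qquad P(t)=\sum_{i<3q}f_it^i,$$

and $Y_{j,r}$ is the $r$-th derivative of this function at $\zeta=j$. At those points, the first factor is at least $h$, and it is bounded together with its first two derivatives. The moment conditions therefore prescribe $P,P',P''$ at the nodes $t_j=e^{hj}$, with values at most $Cq^3\max|Y_{j,r}|$ in modulus.

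The nodes lie in $[1,\beta]$, and $|t_i-t_j|\ge h|i-j|$. The absolute values of the coefficients of their $j$-th Lagrange polynomial $\ell_j$ thus sum to at most

$$\frac{(1+\beta)^{q-1}}{h^{q-1}\,j!\,(q-1-j)!}\le\frac{(Cq)^{q-1}}{(q-1)!}\le e^{Cq}.$$

The Hermite interpolant is $P=\sum_j\ell_j^3P_j$, where the quadratic $P_j$ is chosen to give the prescribed data at $t_j$. It has degree at most $3q-1$. Since $\ell_j(t_j)=1$, the coefficients of each $P_j$, and hence those of $P$, are at most $e^{Cq}\max|Y_{j,r}|$. This proves (14).

*3) The nonlinear problem:* Suppose $\|f\|_\infty\le1/2$. Set

$$z_j=1+\frac{j(\beta-1)}N,\qquad \nu_j=\int_{z_{j-1}}^{z_j}(1+f)\,d\nu_\infty>0,\qquad \nu=\sum_j\nu_j\delta_{z_j}.\tag{15}$$

For every Lipschitz function $U$,

$$\Big|\int U\,d(\nu-\nu_\infty)-\int Uf\,d\nu_\infty\Big|\le\frac{C\operatorname{Lip}(U)}N.\tag{16}$$

Let $\varphi_\nu,\psi_\nu$ solve (8) with the same data at $z=1$ as $\varphi,\psi$. On $|\lambda|=p^2$, these four functions and their Lipschitz constants are at most $e^{Cp}$, by the series above and (11). Variation of constants gives

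$$\varphi_\nu(z)-\varphi(z)=-\lambda\int\mathbf 1_{t<z}\big[\varphi(z)\psi(t)-\psi(z)\varphi(t)\big]\varphi_\nu(t)\,d(\nu-\nu_\infty)(t),$$

and likewise for $\psi_\nu$. The bracket vanishes at $t=z$, so the integrand is Lipschitz in $t$. By (16), on $|\lambda|=p^2$,

$$|\varphi_\nu-\varphi|+|\psi_\nu-\psi|\le e^{Cp}\big(\|f\|_\infty+N^{-1}\big).\tag{17}$$

With $f=f_X$, define

$$\Gamma(X)=\Big[\int(\varphi\varphi_\nu,\ \varphi\psi_\nu,\ \psi\psi_\nu)\,d(\nu-\nu_\infty)\Big]_p.$$

This map is real and continuous. By (14), (16) and (17), there is a constant $C_1$ such that, with $Q=e^{C_1p}$,

$$\|f_X\|_\infty\le Q\|X\|,\qquad \|\Gamma(X)-X\|\le Q\big(\|X\|^2+N^{-1}\big)$$

whenever $Q\|X\|\le1/2$.

Let $N\ge4Q^2$ and $R=2Q/N$. Then $QR\le1/2$, and $X\mapsto X-\Gamma(X)$ maps the ball $\|X\|\le R$ into itself. Brouwer's fixed point theorem gives an $X$ with $\Gamma(X)=0$ and $\|f_X\|_\infty\le2Q^2/N$.

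*4) The resulting chain:* Let $Z=\begin{bmatrix}\psi&\varphi\\ \psi'&\varphi'\end{bmatrix}$, and define $Z_\nu$ similarly. The matrix $D=Z(\beta)^{-1}Z_\nu(\beta)$ has determinant one. By (12),

$$(D_{12},\ D_{11}-1,\ -D_{21})=\lambda\int(\varphi\varphi_\nu,\ \varphi\psi_\nu,\ \psi\psi_\nu)\,d(\nu-\nu_\infty)=O(\lambda^{p+1}).$$

Hence $D_{22}=1+O(\lambda^{p+1})$ as well, and

$$\Psi-\Psi_\infty=Z(\beta)(D-I)Z(1)^{-1}=O(\lambda^{p+1}).\tag{18}$$

The coefficient of $\lambda$ in $\Psi_{21}+\Psi_{22}$ is $-\int z\,d\nu$. Thus (18) gives $\int z\,d\nu=\beta-1$, and the lengths $l_j=az_j\nu_j/\mu$ sum to $L$. So $\nu$ represents an $N$-link chain with equal masses, and by (9) it matches $p$ moments. From (15),

$$|Nl_j/L-1|\le C\big(\|f\|_\infty+N^{-1}\big)\le e^{Cp}/N.$$

This proves the first assertion.

With its constant $C$, take $p=\lfloor\log N/(2C)\rfloor$. The relative change of the lengths is then at most $N^{-1/2}$. By (11), (18) and the Schwarz lemma on $|\lambda|\le p^2$,

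$$\|\Psi-\Psi_\infty\|\le e^{O(p)}\big(|\lambda|/p^2\big)^{p+1}\le e^{-p\log p}$$

on $\mathcal B$, for large $p$. Proposition 1 gives the stated error. ∎

### C. Proof for Proposition 3

*1) Traveling waves:* Let $\mathcal Q_K=\{k:|k|\ge K,\ 0\le\arg k\le\pi/2\}$. Put $y=-ik$, so that $\operatorname{Re}y\ge0$ and $\lambda=-y^2$. In terms of Hankel functions, the uniform cable has the solutions

$$G_+=\sqrt{\pi kz}\,e^{3\pi i/4}H_1^{(1)}(2k\sqrt z),\qquad G_-=\sqrt{\pi kz}\,e^{-3\pi i/4}H_1^{(2)}(2k\sqrt z).$$

Hankel's expansions [15, §10.17] give, uniformly in the quadrant and for $1\le z\le\beta$,

$$G_\pm=z^{1/4}e^{\mp2y\sqrt z}\big(1+O(|k|^{-1})\big),\qquad G_\pm'=\mp yz^{-1/4}e^{\mp2y\sqrt z}\big(1+O(|k|^{-1})\big).\tag{19}$$

Their Wronskian is exactly $W(G_-,G_+)=2ik$.

Given a chain, let $F$ solve (8) with the data of $G_-$ at $z=1$. Define the holomorphic function

$$A(k)=\frac{W(F,G_+)(\beta)}{2ik}.$$

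With $\tau=2(\sqrt\beta-1)>0$, (19) yields

$$A=\frac{e^{-\tau y}}2\Big[\beta^{-1/4}\big(\theta_1\Psi_{11}+\theta_2\,y\Psi_{12}\big)+\beta^{1/4}\big(\theta_3\,y^{-1}\Psi_{21}+\theta_4\Psi_{22}\big)\Big].\tag{20}$$

The factors $\theta_j=1+O(|k|^{-1})$ do not depend on the chain. Replacing $\Psi$ by $\Psi_\infty$ in (20) gives exactly one. Therefore, for large $K_0$,

$$|A-1|\le C|k|\,\|\Psi-\Psi_\infty\|\quad\text{on }\mathcal Q_{K_0}.\tag{21}$$

*2) Four properties of $A$:* The following statements hold on $\mathcal Q_{K_0}$, where $K_0$ depends only on $\beta$.

**(a)** *$A$ has no zeros.* If $A=0$, the data of $F$ at $\beta$ are proportional to those of $G_+$. Integration by parts in (8) gives

$$y^{-1}\big[F'\bar F\big]_1^\beta=y^{-1}\int|F'|^2dz+y\int|F|^2d\nu.$$

The right-hand side has nonnegative real part. By (19), the left-hand side equals

$$-\beta^{-1/2}\big(1+O(|k|^{-1})\big)|F(\beta)|^2-\big(1+O(|k|^{-1})\big)|F(1)|^2.$$

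Its real part is negative because $F(1)\ne0$. This is a contradiction.

**(b)** *For real $k$, $\ 0\le\log|A|\le C+2N\log(1+\beta k/N)$.* Here $\bar G_-=G_+$. The data of $F$ at $\beta$ are those of $AG_-+BG_+$ for some $B$. Since $W(F,\bar F)$ is constant in $z$, we have $|A|^2-|B|^2=1$, which proves the first inequality.

In the variables $(F,F'/k)$, the matrix $\Psi$ is a product of $2N$ triangular matrices with unit diagonal. Their off-diagonal entries are $k(z_j-z_{j-1})$ and $-k\nu_j$, whose moduli sum to at most $2\beta k$. By the arithmetic-geometric mean inequality, the product has norm at most $(1+\beta k/N)^{2N}$. The second inequality now follows from (20).

**(c)** *For $k=iy$ with $y>0$, $\ \operatorname{Re}A>0$ and $|\arg A|\le Ce^{-4y}$.* The connection formulas for modified Bessel functions [15, §10.27] give

$$G_+=2\sqrt{yz/\pi}\;\mathrm K_1(2y\sqrt z),\qquad G_-=G_*-iG_+,\qquad G_*=2\sqrt{\pi yz}\;\mathrm I_1(2y\sqrt z).$$

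We have $G_+>0>G_+'$ and $G_*,G_*'>0$. The entries of $\Psi(-y^2)$ are nonnegative, and its diagonal entries are positive. Hence $A=A_1G_-(1)+A_2G_-'(1)$ with $A_1,A_2>0$. By (19),

$$|G_+(1)|\le Ce^{-4y}G_*(1),\qquad |G_+'(1)|\le Ce^{-4y}G_*'(1).$$

Thus $\operatorname{Re}A>0$ and $|\operatorname{Im}A|\le Ce^{-4y}\operatorname{Re}A$.

**(d)** *For a fixed chain, any continuous branch satisfies $\log A=i\tau k+O(\log|k|)$ as $|k|\to\infty$.* The functions $\Psi_{11}$, $y\Psi_{12}$, $y^{-1}\Psi_{21}$ and $\Psi_{22}$ are polynomials in $y$ with nonnegative coefficients. Their leading terms cannot cancel in (20). So $Ae^{\tau y}$ is asymptotic to a positive multiple of a power of $y$, uniformly in the quadrant.

*3) Sum rules:* Let $\delta$ be the left-hand side of (10). We may assume that $\delta$ is smaller than a fixed constant, since otherwise (10) is immediate.

By (a) and (21), $\log A$ has a holomorphic branch on the simply connected set $\mathcal Q_K$ that is $O(\delta)$ on the arc $|k|=K$. By (c) and continuity, this is the principal branch on the imaginary axis.

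Integrate $k^{-2}\log A$ and $k^{-4}\log A$ around $\mathcal Q_K\cap\{|k|\le R\}$, take real parts, and let $R\to\infty$ with the chain fixed. The contributions away from the real axis are as follows.

* The inner arc contributes $O(\delta)$.
* On the imaginary axis, $k^{-2}dk$ and $k^{-4}dk$ are purely imaginary. Only $\arg A$ enters, and by (c) the contribution is $O(e^{-4K})$.
* By (d), the outer arc contributes $-\pi\tau/2$ to the first integral and zero to the second.

Cauchy's theorem therefore gives

$$\int_K^\infty\frac{\log|A|}{k^2}\,dk=\frac{\pi\tau}2+O(\delta),\qquad \int_K^\infty\frac{\log|A|}{k^4}\,dk=O(\delta),\tag{22}$$

with constants independent of the chain.

By (b), the part of the first integral with $k\ge\Lambda N$ is at most

$$\frac C\Lambda+2\int_\Lambda^\infty\frac{\log(1+\beta x)}{x^2}\,dx.$$

Fix $\Lambda$ so that this is at most $\pi\tau/4$. Since $\log|A|\ge0$, the remaining part is at most $(\Lambda N)^2$ times the second integral. Hence $\pi\tau/4\le CN^2\delta$, which is (10).

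*4) Moment matching:* If a chain matches $p$ moments, then $\Psi-\Psi_\infty=O(k^{2p-2})$ by (9). By (11) and the Schwarz lemma on $|k|\le p$, its norm on $|k|=\theta p$ is at most $Ce^{Cp}\theta^{2p-2}$, for $0<\theta<1$. Fix $\theta$ so small that this is at most $e^{-p}$ for large $p$. Then (10) gives

$$cN^{-2}\le\theta pe^{-p}+e^{-4\theta p},$$

so $N\ge e^{cp}$ for large $p$.

*5) Error on the band:* Let $U(k)$ be an entry of $\Psi(k^2)-\Psi_\infty(k^2)$. It is entire, and $|U|\le Ce^{C|k|}$. By Proposition 1, $|U|\le C\varepsilon$ on the real interval of $k$ that corresponds to $\mathcal B$. We claim that there is a constant $C_2$ such that, for $K\ge1$ and integers $q\ge C_2K$,

$$\max_{|k|\le K}|U|\le(C_2K)^q\big(\varepsilon+q^{-q}\big).\tag{23}$$

Interpolate $U$ at $q$ equally spaced points $k_0,\dots,k_{q-1}$ spanning that interval. On $|k|\le K$, the $j$-th Lagrange polynomial is bounded by $(CKq)^{q-1}/(j!\,(q-1-j)!)$. The interpolant is therefore at most $(CK)^q\varepsilon$. The remainder is

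$$\frac1{2\pi i}\oint_{|\zeta|=q}\frac{U(\zeta)}{\zeta-k}\prod_j\frac{k-k_j}{\zeta-k_j}\,d\zeta,$$

which is at most $Ce^{Cq}(CK/q)^q$ in modulus. This proves (23).

Take $K=\log N$. For large $N$, (10) shows that some entry satisfies $\max_{|k|=K}|U|\ge N^{-3}$. Choose $q=\lceil(eC_2+4)K\rceil$, so that $(C_2K/q)^q\le e^{-q}\le N^{-4}$. Then (23) gives

$$\varepsilon\ge(N^{-3}-N^{-4})(C_2K)^{-q}\ge N^{-C\log\log N}.\qquad∎$$

### D. Proof for Proposition 4

The load share $a$ now ranges over a compact interval $\mathcal A\subset(0,\infty)$. The constants in Proposition 1, (11) and (23) are uniform on $\mathcal A$.

*1) Upper bound:* Take $N-1$ links of equal length. Put the mass $M/(N-1)$ at each interior joint and half of it at each end. This is a limit of $N$-link chains whose top link shrinks to zero, so by continuity it bounds the infimum $\bar E_N$.

For every $a$, the measure $\nu$ is the midpoint rule for $dz/z$. By (8) and (11), for solutions with bounded initial data and $\omega\in\mathcal B$, the derivative of $GF/z$ has uniformly bounded variation. The midpoint error in (12) is therefore $O(N^{-2})$. Applying this to fundamental solutions gives $\Psi-\Psi_\infty=O(N^{-2})$, and Proposition 1 gives $\bar E_N\le CN^{-2}$.

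*2) Lower bound:* Define $S_j(a)=\int_0^Ls^j(a+m(s))^{-1}ds$ for $j=0,1$. Iterating (3) gives

$$T_{12}=\frac{S_0}g-\frac{\omega^2}{g^2}\iint_{s<s'}\frac{m(s')-m(s)}{(a+m(s))(a+m(s'))}\,ds\,ds'+O(\omega^4).$$

The integrand equals $(a+m(s))^{-1}-(a+m(s'))^{-1}$, so the double integral is $LS_0-2S_1$.

Let $\Delta_j=S_j-S_{j,\infty}$, and let $\bar\varepsilon$ be the largest error of the chain over $\mathcal A$. By (9), (23) with $K=1$, and Cauchy's estimate,

$$\max_{\mathcal A}\big(|\Delta_0|+|\Delta_1|\big)\le C^q(\bar\varepsilon+q^{-q})\tag{24}$$

for all large $q$.

Next, expanding the square gives

$$\int_0^L\frac{(m(s)-\mu s)^2}{(a+m(s))^2(a+\mu s)}\,ds=-a\,\partial_aS_0-\mu\,\partial_aS_1-2S_0+S_{0,\infty}.$$

Both sides vanish for the uniform cable. The right-hand side therefore equals $-a\,\partial_a\Delta_0-\mu\,\partial_a\Delta_1-2\Delta_0$.

Since $m$ is constant on each link, the integral of $(m-\mu s)^2$ over link $j$ is at least $\mu^2l_j^3/12$. So the left-hand side is at least $c\sum_jl_j^3\ge cL^3N^{-2}$. Integrating over $\mathcal A$, and integrating the derivative terms by parts, gives

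$$\max_{\mathcal A}\big(|\Delta_0|+|\Delta_1|\big)\ge cN^{-2}.$$

In (24), take $q=\lceil4\log N/\log\log N\rceil$. For large $N$, we have $q^{-q}\le N^{-3}$ and $C^q=N^{o(1)}$. Hence $\bar\varepsilon\ge N^{-2-o(1)}$, uniformly over all $N$-link chains. ∎

## REFERENCES

[1] F. A. Goodarzi and T. Lee, "Dynamics and control of quadrotor UAVs transporting a rigid body connected via flexible cables," arXiv:1501.04910, 2015.

[2] F. A. Goodarzi and T. Lee, "Stabilization of a rigid body payload with multiple cooperative quadrotors," arXiv:1511.02180, 2015.

[3] P. Kotaru, G. Wu, and K. Sreenath, "Differential-flatness and control of quadrotor(s) with a payload suspended through flexible cable(s)," arXiv:1711.04895, 2017.

[4] C. Gabellieri et al., "Manipulation of elasto-flexible cables with single or multiple UAVs," arXiv:2503.04304, 2025.

[5] N. Petit and P. Rouchon, "Flatness of heavy chain systems," *SIAM J. Control Optim.*, vol. 40, pp. 475–495, 2001.

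[6] S. C. Preston, "The motion of whips and chains," *J. Differential Equations*, vol. 251, pp. 504–550, 2011.

[7] V. Druskin and L. Knizhnerman, "Gaussian spectral rules for the three-point second differences: I. A two-point positive definite problem in a semi-infinite domain," *SIAM J. Numer. Anal.*, vol. 37, pp. 403–422, 1999.

[8] V. Druskin and S. Moskow, "Three-point finite-difference schemes, Padé and the spectral Galerkin method. I. One-sided impedance approximation," *Math. Comp.*, vol. 71, pp. 995–1019, 2002.

[9] V. Druskin, A. V. Mamonov, and M. Zaslavsky, "Multi-scale S-fraction reduced-order models for massive wavefield simulations," arXiv:1604.06750, 2016.

[10] Q. Sheng, "Solving linear partial differential equations by exponential splitting," *IMA J. Numer. Anal.*, vol. 9, pp. 199–212, 1989.

[11] M. Suzuki, "General theory of fractal path integrals with applications to many-body theories and statistical physics," *J. Math. Phys.*, vol. 32, pp. 400–407, 1991.

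[12] I. S. Kac and M. G. Krein, "On the spectral functions of the string," *Amer. Math. Soc. Transl. (2)*, vol. 103, pp. 19–102, 1974.

[13] R. M. Fano, "Theoretical limitations on the broadband matching of arbitrary impedances," *J. Franklin Inst.*, vol. 249, pp. 57–83 and 139–154, 1950.

[14] V. E. Zakharov and L. D. Faddeev, "Korteweg–de Vries equation: A completely integrable Hamiltonian system," *Funct. Anal. Appl.*, vol. 5, pp. 280–287, 1971.

[15] F. W. J. Olver et al., Eds., *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.
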